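\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{dsfont}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}(\mathcal{X},\mu)}
\newcommand{\one}{\mathds{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vcdim}{VCdim}

\title{A short proof of the VC dimension bounds\\ for group convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

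\begin{document}

\maketitle

\begin{abstract}
Petersen and Sepliarskaia showed that group convolutional neural networks with one fixed kernel and two trainable biases can have a VC dimension of about $\log_2(n)$, and no more, on a group of order $n$, and an arbitrarily large VC dimension on an infinite compact group. We give a short proof of these results, with better bounds. The upper bound comes from counting slopes, and the lower bound from one telescoping sum. As a supplement, we determine the largest VC dimension on a finite group up to an additive constant, and we find on every infinite compact group a single kernel with infinite VC dimension.
\end{abstract}

\noindent
\textbf{Keywords:} Group convolutional neural networks, invariance, pooling, generalization, VC dimension

\noindent
\textbf{Mathematics Subject Classification:} 68T07, 68Q32, 68T05

\section{Introduction}

Group convolutional neural networks (G-CNNs) build a symmetry of the data into the architecture by convolving over a group \cite{cohen,kondor}. In several settings, such an invariance provably reduces the number of samples needed for learning; see, for example, \cite{bietti}. One might therefore expect a larger group to give a class of smaller capacity.

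Petersen and Sepliarskaia \cite{PS} showed that this expectation fails for the VC dimension. They consider the class $\cH(\K)$ of classifiers that convolve the input with a fixed kernel $\K$, add a bias, apply the ReLU, integrate over the group $G$, and compare the result with a threshold. Their main result has two parts.
\begin{enumerate}
\item[(A)] If $|G|=n<\infty$, then, for every kernel, $m=\vcdim(\cH(\K))$ is finite and $m-3\log_2(m+1)\leq\log_2(n)$.
\item[(B)] If $G$ is a finite or infinite compact group whose action has trivial kernel, and $|G|\geq 9m\binom{m}{\floor{m/2}}$, then $\vcdim(\cH(\K))\geq m$ for some bounded $\K$. If $G$ has an element of order two, the factor $9$ can be replaced by $2$.
\end{enumerate}
Their proof of (A) splits the range of the bias into intervals and follows the crossings of a line arrangement over each of them. Most of the work goes into (B). There, the inputs are taken from a two-dimensional space, a small family of orders that separates all subsets is constructed, and these orders are written into the kernel recursively. Finite groups with an element of order two, other finite groups, and infinite groups need separate arguments.

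The closest later work is by Sepliarskaia, Langer, and Schmidt-Hieber \cite{SLS}, who study deep G-CNNs on discretized groups. They use the indicator of the identity as a kernel, and they shatter $\floor{\log_2(n)}$ inputs on $n$ points with networks that combine four ReLUs into the approximate indicator of an interval. Earlier, Sabato and Tishby \cite[Theorem 7]{ST} obtained a logarithmic lower bound in multiple-instance learning by reserving one position of the input for each labeling. We borrow both the identity kernel and the use of one position per labeling. Neither result covers $\cH(\K)$, because both use hypotheses that can isolate a position or a range of values. A single ReLU responds to all values above its threshold.

\emph{Our observation is that nothing has to be isolated if the input stores the differences of consecutive labels.} We add these differences to an increasing staircase. The bias then selects a tail of the staircase, and the pooling makes the differences telescope. This proves (B) for all groups at once, under the weaker condition $|G|\geq 2^m$, without orders or recursion. For (A), we note that a labeling is determined by two integers: the number of positively labeled inputs, and the total number of ReLUs that are active on them. This gives (A) with $2$ in place of $3$.

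Section~\ref{sec:model} fixes the notation and the model. Subsections~\ref{sec:upper} and~\ref{sec:lower} contain the complete proofs of (A) and (B), together with the corollaries drawn from them in \cite{PS}. Subsection~\ref{sec:refinements} is not needed for these proofs. It shows that the largest VC dimension on a group of order $n$ is $\log_2(n)+\frac32\log_2(\log_2(n))+O(1)$, and that on an infinite group one kernel serves for all $m$.

\section{Group convolutional neural networks}\label{sec:model}

\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $\relu(t)=\max\{t,0\}$. We set $\sign(t)=1$ for $t>0$ and $\sign(t)=-1$ otherwise.

As in \cite{PS}, all groups are Hausdorff, first-countable topological groups. Throughout, $G$ is compact and $\mu$ is its Haar measure, which for finite $G$ is the counting measure. The measure $\mu$ is finite, positive on nonempty open sets, and invariant under inversion and under left and right translations. A \emph{kernel} is a bounded measurable function $\K\colon G\to\R$. Its convolution with $u\in L^1(G)$ is
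\[
 (u*_G\K)(g)\coloneqq\int_G u(gh^{-1})\K(h)\,d\mu(h).
\]
The effect of the ReLU and the pooling on $z\in L^1(G)$ is described by
\[
 \nu_z(c)\coloneqq\int_G\relu(z(g)+c)\,d\mu(g),\qquad c\in\R.
\]
Since the ReLU is $1$-Lipschitz, we have
\begin{equation}\label{eq:lipschitz}
 |\nu_z(c)-\nu_{z'}(c)|\leq\|z-z'\|_{L^1}.
\end{equation}

\subsection{The G-CNN model}

Let $a\colon G\times\X\to\X$ be an action on a set $\X$ with a fixed origin $y\in\X$. For $f\colon\X\to\R$, put $\bar f(g)\coloneqq f(a(g,y))$. The set of inputs $\B$ consists of the bounded $f$ for which $\bar f$ is measurable, and $f*_G\K$ stands for $\bar f*_G\K$.

\begin{definition}[G-CNNs with fixed kernel \cite{PS}]
For a kernel $\K$, the class $\cH(\K)$ consists of the maps
\[
 H_{c_1,c_2}(\K)\colon\B\to\{-1,1\},\qquad f\mapsto\sign\big(\nu_{f*_G\K}(c_1)+c_2\big),
\]
with $c_1,c_2\in\R$. It \emph{shatters} $f_1,\dots,f_m$ if it assigns all $2^m$ labelings to them. The supremum of all $m$ for which some $m$ inputs are shattered is $\vcdim(\cH(\K))$.
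\end{definition}

In the terminology of \cite{PS}, the action has \emph{trivial kernel} if $g\mapsto a(g,y)$ is injective. In that case, every bounded measurable $u\colon G\to\R$ equals $\bar f$ for some $f\in\B$: set $f(a(g,y))\coloneqq u(g)$, and let $f$ vanish elsewhere.

\begin{remark}
A trivial kernel is the standing assumption for the lower bounds in \cite{PS}. It cannot simply be dropped, even for infinite groups. If $\X$ is one point, then $f*_G\K$ is a constant and every classifier is nondecreasing in that constant, so the VC dimension is $1$.
\end{remark}

\section{VC dimension of G-CNNs with a fixed kernel}

\subsection{Upper bound on VC dimension}\label{sec:upper}

The following theorem contains (A). Passing to the sum of the $k$ largest functions, as we do in its proof, is a familiar step in the study of $k$-sets and parametric optimization; see \cite{eppstein}.

\begin{theorem}[Upper bound]\label{thm:upper}
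Let $G$ be a group of order $n$ acting on $\X$, and let $\K$ be a kernel. If $\cH(\K)$ shatters $m$ inputs, then
\begin{equation}\label{eq:level}
 \binom{m}{k}\leq kn+1\qquad\text{for } k=0,\dots,m.
\end{equation}
In particular, $m=\vcdim(\cH(\K))$ is finite and satisfies $m-2\log_2(m+1)\leq\log_2(n)$.
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_m$ be shattered, and put $z_i\coloneqq f_i*_G\K$. For each $A\subset[m]$ of size $k$, fix a classifier that labels exactly the $f_i$ with $i\in A$ positively, and call its first bias $c_A$. Set
\[
 F_A(c)\coloneqq\sum_{i\in A}\nu_{z_i}(c)=\sum_{(i,g)\in A\times G}\relu(z_i(g)+c).
\]
Let $\ell_A(c)$ be the sum of $z_i(g)+c$ over those $(i,g)\in A\times G$ with $z_i(g)+c_A>0$. Then $\ell_A$ is an affine function with slope in $\{0,\dots,kn\}$, and $\ell_A\leq F_A$ with equality at $c_A$.

By the choice of $c_A$, we have $\nu_{z_i}(c_A)>\nu_{z_j}(c_A)$ for $i\in A$ and $j\notin A$. Hence, for every other set $B$ of size $k$,
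\[
 \ell_A(c_A)=F_A(c_A)>F_B(c_A)\geq\ell_B(c_A).
\]
By symmetry, $\ell_B(c_B)>\ell_A(c_B)$. Thus $\ell_A$ and $\ell_B$ have different slopes, which proves \eqref{eq:level}. Summing over $k$ gives $2^m\leq(m+1)(mn+1)\leq n(m+1)^2$, and the last assertion follows.
\end{proof}

The explicit bounds in \cite{PS} are those of the next corollary, with $30$ and $9$ in place of $16$ and $5$.

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, we have $\vcdim(\cH(\K))\leq\max\{16,2\log_2(n)\}$. If $n\geq16$, then also $\vcdim(\cH(\K))\leq\log_2(n)+5\log_2(\log_2(n))$.
\end{corollary}

\begin{proof}
Let $m=\vcdim(\cH(\K))$ and $L=\log_2(n)$. The first bound holds because $2\log_2(m+1)\leq m/2$ for $m\geq17$. For $L\geq4$, it implies $m+1\leq L^2+1\leq L^{5/2}$, so that $m\leq L+2\log_2(m+1)\leq L+5\log_2(L)$.
\end{proof}

\subsection{Lower bound on VC dimension}\label{sec:lower}

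One statement covers finite and infinite groups, whatever the orders of their elements.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\in\N$, and let $G$ be a compact group with $|G|\geq2^m$ whose action on $\X$ has trivial kernel. Then $\vcdim(\cH(\K))\geq m$ for some bounded kernel $\K$. If $G$ is finite, one can take $\K=\one_{\{e\}}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:staircase} below provides functions $u_1,\dots,u_m$ on $G$ and $\delta>0$ such that any inputs with $\|f_i*_G\K-u_i\|_{L^1}<\delta$ are shattered. Choose $f_i$ with $\bar f_i=u_i$. If $G$ is finite, then $f_i*_G\one_{\{e\}}=u_i$. In general, the normalized indicator of a small neighborhood of $e$ achieves the accuracy $\delta$ for all $i\in[m]$, by Lemma~\ref{lem:identity}.
\end{proof}

\begin{corollary}\label{cor:lower}
Statement {\rm(B)} holds. Moreover, if a group of order $n$ acts with trivial kernel, then
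\[
 \vcdim(\cH(\one_{\{e\}}))\geq\floor{\log_2(n)}.
\]
\end{corollary}

\begin{proof}
For (B), note that $2^m\leq(m+1)\binom{m}{\floor{m/2}}\leq2m\binom{m}{\floor{m/2}}$ for $m\geq1$. For the second claim, take $m=\floor{\log_2(n)}$.
\end{proof}

For all $n>1$, this exceeds the explicit bounds $\log_2(n)-2\log_2(\log_2(n))-4$ and $\log_2(n)-2\log_2(\log_2(n))-1$ of \cite{PS}. It remains to prove the two lemmas.

\subsubsection{Construction of the inputs}

\begin{lemma}\label{lem:staircase}
Let $|G|\geq2^m$. There are bounded measurable functions $u_1,\dots,u_m\colon G\to\R$ and a number $\delta>0$ with the following property. If a kernel $\K$ and inputs $f_1,\dots,f_m\in\B$ satisfy $\|f_i*_G\K-u_i\|_{L^1}<\delta$ for all $i\in[m]$, then $\cH(\K)$ shatters $f_1,\dots,f_m$.
\end{lemma}

\begin{proof}
Put $N\coloneqq2^m$. Choose distinct $g_1,\dots,g_N\in G$ with disjoint open neighborhoods $W_1,\dots,W_N$, and let $V\coloneqq\bigcap_jg_j^{-1}W_j$. The sets $g_jV$ are disjoint and all have measure $\mu(V)>0$.

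List the subsets of $[m]$ as $A_1,\dots,A_N$. Let $b_{i,j}\coloneqq\one_{A_j}(i)$ for $j\in[N]$, let $b_{i,N+1}\coloneqq0$, and define
\[
 u_i\coloneqq\sum_{j=1}^N\big(2j+b_{i,j}-b_{i,j+1}\big)\one_{g_jV}.
\]
The value of $u_i$ on $g_jV$ lies in $[2j-1,2j+1]$. So, for $l\in[N]$, the function $u_i+1-2l$ is nonnegative on the sets $g_jV$ with $j\geq l$ and nonpositive everywhere else. Therefore,
\begin{equation}\label{eq:telescope}
 \frac{\nu_{u_i}(1-2l)}{\mu(V)}=\sum_{j=l}^N\big(2(j-l)+1+b_{i,j}-b_{i,j+1}\big)=(N-l+1)^2+b_{i,l}.
\end{equation}
Take $\delta\coloneqq\mu(V)/2$, $c_1\coloneqq1-2l$, and $c_2\coloneqq-\mu(V)(N-l+1)^2-\delta$. By \eqref{eq:telescope}, the number $\nu_{u_i}(c_1)+c_2$ equals $\delta$ for $i\in A_l$ and $-\delta$ for $i\notin A_l$. By \eqref{eq:lipschitz}, its sign does not change when $u_i$ is replaced by $f_i*_G\K$. Thus $H_{c_1,c_2}(\K)(f_i)=1$ exactly for $i\in A_l$. As $l$ was arbitrary, the inputs are shattered.
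\end{proof}

\begin{example}
Let $|G|=4$ and $m=2$, and list the subsets as $\emptyset,\{1\},\{2\},\{1,2\}$. Then $u_1=(1,5,5,9)$ and $u_2=(2,3,6,9)$. At the biases $-1,-3,-5,-7$, the pair $(\nu_{u_1},\nu_{u_2})$ takes the values $(16,16)$, $(10,9)$, $(4,5)$, $(2,2)$. Subtracting $16,9,4,1$ leaves the four labelings $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$.
\end{example}

\subsubsection{Construction of the kernel}

For infinite groups, we use the usual approximate identity \cite[Section 2.5]{folland}. We include the argument for completeness.

\begin{lemma}\label{lem:identity}
Let $u\in L^1(G)$ and $\delta>0$. For every sufficiently small open neighborhood $U$ of $e$, the kernel $\K_U\coloneqq\one_U/\mu(U)$ satisfies $\|u*_G\K_U-u\|_{L^1}<\delta$.
\end{lemma}

\begin{proof}
The function $u*_G\K_U$ is the average of the translates $g\mapsto u(gh^{-1})$ over $h\in U$. For continuous $u$, the claim therefore follows from uniform continuity. It extends to all $u$, because continuous functions are dense in $L^1(G)$ and averaging translates does not increase the $L^1$ norm.
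\end{proof}

This completes the proofs of (A) and (B).

\subsection{Two refinements of the lower bound}\label{sec:refinements}

\subsubsection{The second-order term for finite groups}

Inequality \eqref{eq:level} turns out to give the correct VC dimension up to an additive constant. To show this, we use two classical facts. The first is the estimate
\begin{equation}\label{eq:binomial}
 \frac{2^q}{2\sqrt q}\leq\binom{q}{\floor{q/2}}\leq\frac{2^q}{\sqrt q}\qquad\text{for } q\geq1.
\end{equation}
The second is that the subsets of $[q]$ can be partitioned into $\binom{q}{\floor{q/2}}$ chains \cite{debruijn}. Extending these to maximal chains gives a set $\Pi_q$ of at most $\binom{q}{\floor{q/2}}$ permutations of $[q]$ such that every subset of $[q]$ equals $\{i\colon\pi(i)>t\}$ for some $\pi\in\Pi_q$ and $t\in\{0,\dots,q\}$. Such a family is called a complete set of orders in \cite{PS}. We combine it with Hamming's covering code \cite{hamming} and with the flipping of prefixes, known from Knuth's balanced codes \cite{knuth}.

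\begin{theorem}\label{thm:sharp}
Let $G$ be a group of order $n\geq2^{16}$ whose action on $\X$ has trivial kernel, and let $L=\log_2(n)$. Then
\[
 L+\tfrac32\log_2(L)-6\leq\vcdim(\cH(\one_{\{e\}}))\leq\max_{\K}\vcdim(\cH(\K))\leq L+\tfrac32\log_2(L)+3.
\]
\end{theorem}

\begin{proof}
If $m\geq1$ inputs are shattered, then \eqref{eq:level} with $k=\floor{m/2}$ and \eqref{eq:binomial} give $2^m\leq2nm^{3/2}$. Corollary~\ref{cor:upper} gives $m\leq2L$, and the upper bound follows.

For the lower bound, let $m\coloneqq\floor{L+\frac32\log_2(L)}-5$. Since $L\geq16$, we have $m\geq L$, and hence $n\geq32\cdot2^mm^{-3/2}$.

\smallskip
\textbf{Step 1: Four group elements can store a line.}
Suppose that $4N\leq n$. For $i\in[m]$ and $j\in[N]$, let $\lambda_{i,j}$ be an affine function with slope in $\{-1,0,1\}$ and $|\lambda_{i,j}(0)|\leq1$. We claim that there are inputs $f_1,\dots,f_m$ on which $\cH(\one_{\{e\}})$ realizes all labelings
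\begin{equation}\label{eq:lines}
 \big(\sign(\lambda_{i,l}(s)-\tau)\big)_{i=1}^m,\qquad l\in[N],\ |s|\leq1,\ \tau\in\R.
\end{equation}
Given $i$ and $j$, write $4+2s+\lambda_{i,j}(s)=S+rs$, where $S\in[3,5]$ and $r\in\{1,2,3\}$. Let $w_1,\dots,w_4$ consist of $r$ copies of $S/r$ and $4-r$ copies of $-S/(4-r)$. These numbers sum to zero and have absolute values in $[1,5]$, and
\[
 \sum_{h=1}^4\relu(w_h+s)=S+rs\qquad\text{for }|s|\leq1.
\]
Fix disjoint four-element sets $D_1,\dots,D_N\subset G$. Let $\bar f_i$ take the values $10j+w_1,\dots,10j+w_4$ on $D_j$, and let it vanish outside these sets. In $\nu_{\bar f_i}(s-10l)$, the set $D_l$ contributes $4+2s+\lambda_{i,l}(s)$, each $D_j$ with $j>l$ contributes $40(j-l)+4s$, and the rest of $G$ contributes nothing. So $\nu_{\bar f_i}(s-10l)-\lambda_{i,l}(s)$ does not depend on $i$ and can be absorbed into $c_2$. This proves the claim.

\smallskip
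\textbf{Step 2: Choice of the lines.}
Choose $d\in\N$ with $m/4<2^d\leq m/2$, and set $p\coloneqq2^d-1$, $q\coloneqq m-p\geq m/2$, and $\epsilon\coloneqq2^{-d}$. For $0\leq k\leq p$, let $v_k\in\mathbb{F}_2^p$ have ones in exactly the first $k$ coordinates. Since $v_1,\dots,v_p$ form a basis, there is a linear map $\mathbb{F}_2^p\to\mathbb{F}_2^d$ that sends them to the $p$ distinct nonzero vectors. Its null space $C$ has $2^{p-d}$ elements, and every vector of $\mathbb{F}_2^p$ equals $x+v_k$ for some $x\in C$ and $0\leq k\leq p$.

Let the index $j$ run through the pairs $(x,\pi)\in C\times\Pi_q$. By \eqref{eq:binomial}, their number $N$ satisfies
\[
 4N\leq\frac{4\cdot2^m}{2^d\sqrt q}\leq16\sqrt2\cdot2^mm^{-3/2}\leq n.
\]
We apply Step 1 to the lines
\[
 \lambda_{i,(x,\pi)}(s)\coloneqq(-1)^{x_i}\big(s-\epsilon(i-\tfrac12)\big)\ \text{ for } i\in[p],
 \qquad
 \lambda_{p+i,(x,\pi)}(s)\coloneqq\frac{\epsilon\,\pi(i)}{3q}\ \text{ for } i\in[q].
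\]
In \eqref{eq:lines}, take $s=\epsilon k$ and $\tau=\epsilon t/(3q)$ with integers $0\leq k\leq p$ and $0\leq t\leq q$. The first $p$ lines have absolute value at least $\epsilon/2>\tau$ at $s$, so $i\in[p]$ is labeled positively exactly when $(x+v_k)_i=1$. The index $p+i$ is labeled positively exactly when $\pi(i)>t$. As $(x,k)$ and $(\pi,t)$ vary independently, all $2^m$ labelings occur.
\end{proof}

\subsubsection{A single kernel for infinite groups}

In (B) and in Theorem~\ref{thm:lower}, the kernel on an infinite group depends on $m$. Lemma~\ref{lem:staircase} lets us remove this dependence, since it applies to every kernel whose convolution operator has dense range.

\begin{theorem}\label{thm:infinite}
Let $G$ be an infinite compact group whose action on $\X$ has trivial kernel. Then $\vcdim(\cH(\K))=\infty$ for some bounded kernel $\K$.
\end{theorem}

\begin{proof}
By first countability, $e$ has a base $(U_k)_{k\geq1}$ of open neighborhoods with $U_k=U_k^{-1}$. The operator $T_kv\coloneqq v*_G\one_{U_k}$ is self-adjoint on $L^2(G)$, because $(T_kv)(g)=\int_G\one_{U_k}(h^{-1}g)v(h)\,d\mu(h)$ and $\one_{U_k}(h^{-1}g)$ is symmetric in $g$ and $h$. The uniformly convergent series
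\[
 \K\coloneqq\sum_{k\geq1}2^{-k}\,\one_{U_k}*_G\one_{U_k}
\]
defines a bounded kernel. By associativity of the convolution, the bounded operator $Tv\coloneqq v*_G\K$ equals $\sum_k2^{-k}T_k^2$. If $v$ is orthogonal to the range of $T$, then
\[
 0=\langle Tv,v\rangle=\sum_{k\geq1}2^{-k}\|T_kv\|_{L^2}^2.
\]
Thus $T_kv=0$ for all $k$, and $v=0$ by Lemma~\ref{lem:identity}. So $T$ has dense range in $L^2(G)$. Bounded functions are dense in $L^2(G)$, and each of them is of the form $\bar f$. Therefore, $\{f*_G\K\colon f\in\B\}$ is dense in $L^2(G)$, and hence in $L^1(G)$. By Lemma~\ref{lem:staircase}, the class $\cH(\K)$ shatters $m$ inputs for every $m\in\N$.
\end{proof}

\end{document}
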